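# Building monotone variational inequalities from half-spaces: one extra dimension for chain systems and at most two for split schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every maximal monotone operator on a separable real Hilbert space $H$ is the limit, in the sense of resolvents, of a continued fraction in $H\oplus\mathbb R$ whose terms are normal cones of half-spaces and skew operators of rank at most two. Each convergent is a chain of linear variational inequalities with one half-space per interpolation point. For $H=\mathbb R^n$, $n\ge2$, the extra dimension cannot be removed. We deduce that every firmly nonexpansive mapping of $\mathbb R^n$ is a limit of mappings built from half-space projections in $\mathbb R^{n+2}$ by composition, convex combination and the split step $T\mapsto I-\eta A^*(I-T)A$. Inside $\mathbb R^n$, $n\geq 2$, this fails, even if all proximal mappings, all nonexpansive convex gradient steps and all affine nonexpansive mappings may be used. Whether $\mathbb R^{n+1}$ suffices for these explicit schemes is left open.

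**MSC:** 47H05; 47H09; 47J20; 90C33

**Keywords:** System of variational inequalities; Half-space projection; Split problem; Maximal monotone operator; Continued fraction

##### 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a continuous monotone mapping $D:C\to H$. The variational inequality for $C$ and $D$ asks for $x\in C$ with
$$\langle Dx,y-x\rangle\ge0\quad\text{for all }y\in C,$$
that is, for a zero of the maximal monotone operator $B=D+N_C$. The resolvent $J_B=(I+B)^{-1}$ is the solution operator of the regularized problem, and it determines $B$.

Projecting onto $C$ can be costly, while projecting onto a half-space takes one inner product. This is the motivation for the subgradient extragradient method of Censor, Gibali and Reich [8]. Sripattanet and Kangtunyakarn [17] carried that method over to the *split modified system of variational inequality problems* (SMSVIP). Here one seeks a solution of
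$$x=P_C(I-\zeta D_1)(ax+(1-a)y),\quad y=P_C(I-\zeta D_2)(ax+(1-a)z),\quad z=P_C(I-\zeta D_3)x$$
whose image under a linear operator $A:H_1\to H_2$ solves a second system of the same kind. Eliminating $y$ and $z$ gives an equation $x=M_Cx$, and the second system likewise gives a mapping $M_Q$. The analysis in [17] rests on the nonexpansive mapping
$$M=M_C\bigl(I-\eta A^*(I-M_Q)A\bigr),\tag{1}$$
and is then specialized to split minimization, where all the operators are gradients.

Two questions arise. Which problems can be expressed through systems and split steps if half-spaces are the *only* nonlinear ingredient, and how large must $H_2$ be? And do variational inequalities give anything that cannot be assembled from minimization steps?

Sums alone give little. Asplund [3] and Borwein and Wiersma [6] showed that a monotone operator need not be a subdifferential plus a skew linear map. Doubling the number of variables, on the other hand, reduces monotonicity to convexity, as in Fitzpatrick's representation [12] and the extension formula of Azagra, Le Gruyer and Mudarra [4].

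The closest earlier results also use this doubling. Goujon [13] recently approximated an arbitrary nonexpansive mapping of $\mathbb R^n$ by a product of proximal mappings of $\mathbb R^{2n}$ placed between two linear maps; see also the universality theorem of Murari, Furuya and Schönlieb [14]. The number $2n$ is natural there, since some contractions of finite subsets of $\mathbb R^n$ cannot be performed continuously in a smaller space (Belk and Connelly; Cheng, Tan and Zheng [10]).

We show that, once systems or split steps are allowed, the number of extra dimensions no longer grows with $n$.

- Chains of linear variational inequalities over half-spaces in $H\oplus\mathbb R$ interpolate any finite monotone set. They approximate every maximal monotone operator when $H$ is separable (Theorem 3.1).
- For $H=\mathbb R^n$, $n\ge2$, dimension $n+1$ is optimal, even for chains over arbitrary closed convex sets (Theorem 3.2).
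- The three operations in (1), applied repeatedly to half-space projections in $\mathbb R^{n+2}$, approximate every resolvent of $\mathbb R^n$ (Theorem 3.3).
- In $\mathbb R^n$ itself, $n\ge2$, they do not, even when all nonexpansive convex gradient steps, proximal mappings and affine nonexpansive mappings are available (Theorem 3.4).

These are representation theorems, and no gain in running time is claimed. The half-spaces are chosen from values of the target operator and do not depend on the input point. "Dimension" refers to the space in which each inequality or mapping acts, not to total storage.

##### 2 Preliminaries

We use the following facts from [5]. Every monotone set has a maximal monotone extension. A monotone operator $B$ is maximal if and only if $I+B$ is onto (Minty's theorem). In that case $2J_B-I$ is nonexpansive, and $J_B$ and $I-J_B$ are firmly nonexpansive. Every firmly nonexpansive mapping of $H$ is such a resolvent. If $f$ is convex with an $L$-Lipschitz gradient, then $I-L^{-1}\nabla f$ is a proximal mapping.

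**Definition 2.1** A *chain system* on $H$ with inner space $H_2$ consists of a bounded linear $A:H\to H_2$, a point $b\in H_2$, nonempty closed convex sets $Q_1,\dots,Q_m\subset H_2$ and continuous monotone *affine* mappings $D_1,\dots,D_m$ of $H_2$. Its *response* $R$ is defined as follows: $u\in Rx$ if there are $y_0,\dots,y_{m+1}\in H_2$ with $y_1=Ax+b$, $A^*y_0=u$, $y_{m+1}=0$ and
$$y_j\in Q_j,\qquad \langle D_jy_j+y_{j+1}-y_{j-1},\,y-y_j\rangle\ge0\quad\text{for all }y\in Q_j,\quad 1\le j\le m.\tag{2}$$

With $F_j=D_j+N_{Q_j}$, condition (2) reads $y_{j-1}-y_{j+1}\in F_jy_j$. Thus $R$ is the continued fraction
$$Rx=A^*\Bigl(F_1+\bigl(F_2+\cdots+(F_{m-1}+F_m^{-1})^{-1}\cdots\bigr)^{-1}\Bigr)(Ax+b).$$
For two solutions $(y_j)$, $(y_j')$ put $\rho_j=\langle y_j-y_j',y_{j-1}-y_{j-1}'\rangle$. Monotonicity of the $F_j$ gives
$$\langle x-x',u-u'\rangle=\rho_1\ge\rho_2\ge\dots\ge\rho_{m+1}=0,\tag{3}$$
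so $R$ is monotone.

**Definition 2.2** Consider the following operations on nonexpansive self-mappings of $\mathbb R^N$:

- (O1) composition, $T_2T_1$;
- (O2) convex combination, $aT_1+(1-a)T_2$;
- (O3) the split step, $I-\eta A^*(I-T)A$, where $A$ is a linear self-map of $\mathbb R^N$, $\eta>0$ and $\eta\|A\|^2<1$.

Let $\mathcal S_N$ be the smallest class that contains the projections onto closed half-spaces and is stable under (O1)–(O3) and pointwise limits. Define $\mathcal G_N$ in the same way, starting from all affine nonexpansive mappings and all mappings $2\operatorname{prox}_f-I$ with $f$ proper, convex and lower semicontinuous.

The operations preserve nonexpansiveness and commute with pointwise limits. So every member of either class is a locally uniform limit of finite expressions in the generators, which we call *split schemes*. By (O2), $\mathcal G_N$ contains all proximal mappings, and all steps $I-\zeta\nabla f$ with $f$ convex, $\nabla f$ $L$-Lipschitz and $0\le\zeta\le2/L$. In particular $\mathcal S_N\subset\mathcal G_N$.

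In the next two lemmas $N\ge3$ is fixed. For $d\le N$, let $\mathcal K_d$ be the set of mappings
$$G(x)=cA^*(I-T)(Ax+b),\qquad c>0,\quad T\in\mathcal S_N,\quad A:\mathbb R^d\to\mathbb R^N\text{ linear},\quad b\in\mathbb R^N.$$
They are monotone and Lipschitz continuous. If $G\in\mathcal K_d$ and $A:\mathbb R^{d'}\to\mathbb R^d$ is linear, $d'\le N$, then clearly $A^*G(A\cdot+b)\in\mathcal K_{d'}$.

**Lemma 2.3**

(a) *$\mathcal K_d$ is a convex cone.*

(b) *If $G\in\mathcal K_d$, then $J_G\oplus I\in\mathcal S_N$ and $I-J_G\in\mathcal K_d$.*

(c) *Every skew linear map of $\mathbb R^d$ is a pointwise limit of members of $\mathcal K_d$.*

*Proof* The mappings $T$ whose translates $T(\cdot+b)-b$ all lie in $\mathcal S_N$ include the generators and are stable under the operations and limits. So we may take $b=0$ in the definition of $\mathcal K_d$. By (O3), it follows that $G\in\mathcal K_d$ if and only if $(I-\eta G)\oplus I\in\mathcal S_N$ for all small $\eta>0$. Now (O2) gives (a).

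For (b), put $T=(I-\eta G)\oplus I$ and $a=\eta/(1+\eta)$. The mappings $U_0=I$, $U_{j+1}=aI+(1-a)TU_j$ lie in $\mathcal S_N$. By the contraction principle they converge to $J_G\oplus I$.

For (c), fix a unit vector $v\in\operatorname{span}\{e_1,e_2\}$. For $j=1,\dots,k$ in turn, project onto the hyperplane spanned by $\{v,e_3\}^\perp$ and $\cos(j\pi/k)v+\sin(j\pi/k)e_3$. Each of these projections is a product of two half-space projections. The whole product fixes $\{v,e_3\}^\perp$ and sends $v$ to $-\cos^k(\pi/k)v$. (This way of turning a vector is classical; cf. [15].)

Letting $k\to\infty$ and composing two of the resulting reflections, we see that every rotation $O_\theta$ of the plane $\operatorname{span}\{e_1,e_2\}$ is the restriction of a member of $\mathcal S_N$. Hence $(I-O_\theta)/\theta\in\mathcal K_2$, and as $\theta\downarrow0$ this tends to a nonzero skew matrix $K$. Every skew matrix is a sum of matrices $A^*KA$. □

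Call a finite family $(x_l,u_l)_l$ in $\mathbb R^d\times\mathbb R^d$ *attainable* if it is a limit of families $(x_l',Gx_l')_l$ with $G\in\mathcal K_d$. A limit of attainable families is attainable.

**Lemma 2.4** *Let $d<N$.*

(a) *If $(x_l,u_l)_l$ is attainable and $K$ is skew, then $(x_l,u_l+Kx_l)_l$ is attainable.*

(b) *Let $((x_l,s_l),(u_l,t_l))_l$ be attainable in dimension $d+1$. If all $t_l$ vanish, or if all $s_l$ are equal, then $(x_l,u_l)_l$ is attainable in dimension $d$.*

(c) *Let $(y_l,w_l)_l$ be attainable in dimension $d$. Suppose that $\xi\in\mathbb R^d$, $s_l\ge0$, $\langle w_l,\xi\rangle\le0$ and $s_l\langle w_l,\xi\rangle=0$ for all $l$. Then $(y_l+s_l\xi,w_l)_l$ is attainable.*

*Proof* Part (a) follows from Lemma 2.3(a) and (c).

(b) Let $G\in\mathcal K_{d+1}$ and $L=\operatorname{diag}(\sqrt\delta I_d,\sqrt\gamma)$ with $\delta,\gamma>0$. By Lemma 2.3(b),
$$\widetilde G=L^{-1}(I-J_{LGL})L^{-1}\in\mathcal K_{d+1}.$$
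It satisfies $\widetilde G(z+L^2Gz)=Gz$ and $\|L(\widetilde Gz-\widetilde Gz')\|\le\|L^{-1}(z-z')\|$. For $c\in\mathbb R$, let $G'(x)$ consist of the first $d$ coordinates of $\widetilde G(x,c)$. Then $G'\in\mathcal K_d$, and $G(x,s)=(u,t)$ implies
$$\|G'(x+\delta u)-u\|\le\frac{|s+\gamma t-c|}{\sqrt{\delta\gamma}}.$$
In the first case take $c=0$ and $\gamma=\delta^{-2}$. In the second take $c=s_l$ and $\gamma=\delta^2$. At the given family the right side is then $O(\sqrt\delta)$. First let the approximating families converge, and then let $\delta\to0$.

(c) Let $\varepsilon>0$ and $\sigma_l=s_l+\varepsilon\langle w_l,\xi\rangle$, so that $\min\{\sigma_l,0\}=\varepsilon\langle w_l,\xi\rangle$. Put $A(y,s)=y-s\xi$ and $F(y,s)=(0,\min\{s,0\}/\varepsilon)$. Then $F\in\mathcal K_{d+1}$, being a multiple of $I-P$ for a half-space projection $P$. For $G\in\mathcal K_d$,
$$(A^*GA+F)(y+\sigma_l\xi,\sigma_l)=(Gy,\langle w_l-Gy,\xi\rangle).$$
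Hence $((y_l+\sigma_l\xi,\sigma_l),(w_l,0))_l$ is attainable. Apply (b) and let $\varepsilon\to0$. □

The last lemma supplies the obstruction used in Theorem 3.4. In the language of rigidity theory it gives an expansive mechanism with one degree of freedom; planar mechanisms of this kind are studied in [16]. On $\mathbb R^n\times\mathbb R^n$ we write $q(x,u)=\langle x,u\rangle$, and $[\cdot,\cdot]$ for the symmetric bilinear form with $[z,z]=q(z)$.

**Lemma 2.5** *Let $n\ge2$. There are a finite set $X\subset\mathbb R^n$ containing $0$ and a monotone map $x\mapsto u_x$ on $X$, with $u_0=0$, such that the following holds. Put $z_x=(x,u_x)$, and let $E$ be the set of pairs of distinct points with $q(z_x-z_{x'})=0$.*

(i) *The graph $(X,E)$ is connected.*

(ii) *If $w:X\to\mathbb R^n$ satisfies $\langle w_x-w_{x'},x-x'\rangle=0$ on $E$, then $w_x=\lambda u_x+Kx+b$ with $\lambda\in\mathbb R$, $K$ skew and $b\in\mathbb R^n$.*

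(iii) *The vectors $z_x$ span $\mathbb R^{2n}$.*

(iv) *Call a skew bilinear form $\omega$ on $\mathbb R^{2n}$ exact if $\omega(z_x,z_{x'})=F(x')-F(x)$ on $E$ for some $F:X\to\mathbb R$. Then every exact form is degenerate.*

*Proof* Start with $X=\{0,e_1,\dots,e_n\}$, $u_{e_1}=-e_2$, and $u=0$ at the other points. All pairs lie in $E$ except $\{e_1,e_2\}$, for which $q=1$. Properties (i) and (ii) hold, because every map on the vertices of the simplex $\Sigma=\operatorname{conv}X$ is affine.

We enlarge $X$ by steps of the following kind. Choose $y\in\operatorname{int}\Sigma\setminus X$ such that the bounded polyhedron
$$P_y=\{p:\langle p-u_x,y-x\rangle\ge0\text{ for all }x\in X\}$$
is nonempty, and let $u_y$ be one of its vertices. Then $y$ is joined to $n$ points $x$ for which the vectors $y-x$ are linearly independent. So monotonicity, (i) and (ii) persist.

At every stage some $P_y$ has interior points. Indeed, suppose that the strict inequalities have no solution. By the theorem of the alternative there are convex weights $\lambda_x$ with $y=\sum\lambda_xx$ and
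$$0\ge\sum_x\lambda_x\langle u_x,x-y\rangle=\tfrac12\sum_{x,x'}\lambda_x\lambda_{x'}q(z_x-z_{x'}).$$
Thus $y$ lies in the convex hull of a clique of $E$. These finitely many compact hulls miss $(e_1+e_2)/2$, and hence miss all nearby points.

For such a nearby $y\in\operatorname{int}\Sigma$, the vertices of $P_y$ affinely span $\mathbb R^n$. If the span of the $z_x$ is a proper subspace, its fibre over $y$ is a proper affine subspace of $\mathbb R^n$, so some vertex enlarges the span. Finitely many steps therefore give (iii).

Among all the sets so obtained that satisfy (iii), take one for which the space of exact forms has least dimension. Let $\omega$ be exact, with potential $F$. A further step cannot enlarge the space of exact forms, so $\omega$ remains exact after any such step. By (i), its potential on $X$ is still $F$, up to a constant.

Put $h=z_{e_1}-z_{e_2}$. It follows that
$$\omega(h,(y,p))=F(e_2)-F(e_1)\tag{4}$$
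at every vertex $p$ of $P_y$ where the constraints of $e_1$ and $e_2$ are both active. By convexity, (4) holds on the whole face where they are active. Hence (4) holds on the relatively open subset of
$$\mathcal Q=\{z=(y,p):q(z-z_{e_1})=q(z-z_{e_2})=0\}$$
where $y\in\operatorname{int}\Sigma$ and $q(z-z_x)>0$ for all other $x\in X$.

This subset is nonempty. Take $y\in\operatorname{int}\Sigma$ with $y_1=y_2=\tau$ close to $1/2$, and
$$p=\frac{\tau}{2-4\tau}(e_1+e_2)+\frac\tau2(e_1-e_2).$$
Then $(y,p)\in\mathcal Q$. The other inequalities are strict, because the first coefficient is large and $x_1+x_2<1$ at the other points of $X$.

Now $\mathcal Q$ is a translate of $\{w:[w,h]=0,\ q(w)=-1/4\}$. Its tangent spaces at two nonproportional points $w$ together span $\{w:[w,h]=0\}$, so $\omega(h,\cdot)$ vanishes on this hyperplane by (4). Since $\omega(h,h)=0$ and $[h,h]=1$, it vanishes everywhere. □

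##### 3 Main results

Let $B$ be maximal monotone on $H$, and let $(x_i,u_i)$, $i=1,2,\dots$, be points of its graph. In $H_2=H\oplus\mathbb R$ put
$$\xi_i=(x_i,1),\qquad L_0=0,\qquad L_i(x,t)=(tu_i,-\langle u_i,x\rangle).$$
Define a chain by $Ax=(x,0)$, $b=(0,1)$ and
$$Q_{2i-1}=H_2,\quad D_{2i-1}=L_i-L_{i-1},\qquad Q_{2i}=\{y:\langle y,\xi_i\rangle\le0\},\quad D_{2i}=0.\tag{5}$$
The odd terms $F_j$ are skew operators of rank at most two, and the even terms are normal cones of half-spaces.

The lift $(x_i,u_i)\mapsto(\xi_i,L_i\xi_i)$ is the homogenization of Andersen and Ye [1]. Alternating sums and inverses is the ladder construction of circuit theory [2, 9], and inserting one point at a time recalls Brehm's extension theorem [7].

**Theorem 3.1** *Let $R_k$ be the response of the first $2k$ links of (5). Then $R_k$ is maximal monotone, $u_i\in R_kx_i$ for $i\le k$, and*
$$\|J_{R_k}v-J_Bv\|\le\min_{i\le k}\|v-x_i-u_i\|\quad\text{for all }v\in H.\tag{6}$$
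*If $H$ is separable, the points can be chosen so that $J_{R_k}\to J_B$ uniformly on compact sets.*

*Proof* The even links say that $y_{2i-1}=y_{2i+1}+s_i\xi_i$, where
$$s_i\ge0,\qquad\langle y_{2i},\xi_i\rangle\le0,\qquad s_i\langle y_{2i},\xi_i\rangle=0.\tag{7}$$
The odd links say that $y_{2i-2}=y_{2i}+(L_i-L_{i-1})y_{2i-1}$. Write $y_{2k}=(w,-\tau)$. Since $y_{2k+1}=0$, the two recursions are equivalent to
$$y_{2i-1}=\sum_{l\ge i}s_l\xi_l,\qquad y_{2i}=(w,-\tau)+\sum_{l>i}s_l(L_l-L_i)\xi_l.$$
Moreover,
$$\langle(L_l-L_i)\xi_l,\xi_i\rangle=-\delta_{il},\qquad\text{where }\delta_{il}=\langle u_l-u_i,x_l-x_i\rangle\ge0.$$
Therefore $u\in R_kx$ if and only if there are $w\in H$ and $s$ in the unit simplex $\Delta\subset\mathbb R^k$ such that
$$x=\sum_ls_lx_l,\qquad u=w+\sum_ls_lu_l,\tag{8}$$
and $s$ is supported on the indices $i$ that maximize
$$g_i=\langle w,x_i\rangle-\sum_{l>i}s_l\delta_{il}.\tag{9}$$
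Take $w=0$ and let $s$ be the $l$th unit vector. Then $g_i\le0=g_l$ for all $i$, so $u_l\in R_kx_l$.

For maximality we use Brouwer's theorem, as Debrunner and Flor [11] did. Given $v\in H$, substitute $w=v-\sum_ls_l(x_l+u_l)$ in (9). The map $s\mapsto P_\Delta(s+g(s))$ has a fixed point, and a fixed point is supported on the maximizers of $g_i(s)$. Then (8) gives $v\in x+R_kx$. By (3) and Minty's theorem, $R_k$ is maximal monotone.

The nonexpansive mappings $2J_{R_k}-I$ and $2J_B-I$ agree at the points $x_i+u_i$, which gives (6). If $H$ is separable, take a dense sequence $(v_i)$ and put $x_i=J_Bv_i$, $u_i=v_i-x_i$. □

**Theorem 3.2** *Let $n\ge2$. There are a polyhedral convex function $f$ on $\mathbb R^n$, a finite subset $Z$ of the graph of $\partial f$ and $\varepsilon>0$ with the following property. No chain system with $\dim H_2\le n$ has a response whose graph comes within $\varepsilon$ of every point of $Z$.*

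*Consequently, $n+1$ is the least inner dimension for which resolvents of chain systems are dense, for pointwise convergence, among all resolvents of $\mathbb R^n$.*

*Proof* We first construct $f$ and $Z$ so that

> (∗) for each $z\in Z$ there are $z_1,\dots,z_{2n}\in Z$ such that the vectors $z_i-z$ form a basis of $\mathbb R^{2n}$ and $q(z_i-z)=0$.

We use a Schlegel diagram of the cross-polytope. Identify $\mathbb R^n$ with $\mathbf 1^\perp\subset\mathbb R^{n+1}$, where $\mathbf 1=(1,\dots,1)$, and let $P$ be the orthogonal projection onto it. For $v\in\{\pm e_i\}$ and $\sigma\in\{\pm1\}^{n+1}\setminus\{\mathbf 1\}$ put
$$\alpha_v=\frac{n+1}n-\langle v,\mathbf 1\rangle>0,\quad\beta_\sigma=1-\frac{\langle\sigma,\mathbf 1\rangle}n>0,\quad x_v=\frac{Pv}{\alpha_v},\quad p_\sigma=\frac{P\sigma}{\beta_\sigma}.$$
With $c_\sigma=\langle\sigma,\mathbf 1\rangle/((n+1)\beta_\sigma)$, expansion gives
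$$\frac1{\alpha_v}+c_\sigma-\langle x_v,p_\sigma\rangle=\frac{1-\langle v,\sigma\rangle}{\alpha_v\beta_\sigma}\ge0.$$
So $Z=\{(x_v,p_\sigma):\langle v,\sigma\rangle=1\}$ lies in the graph of $\partial f$, where $f(x)=\max_\sigma(\langle x,p_\sigma\rangle-c_\sigma)$.

Fix $\sigma$. The $n+1$ vectors $(v-\mathbf 1/n)/\alpha_v$ with $\langle v,\sigma\rangle=1$ are linearly independent, because $\beta_\sigma\neq0$. They lie in the hyperplane $\langle\cdot,\mathbf 1\rangle=-1$. Hence the corresponding $x_v$ affinely span $\mathbb R^n$.

Now fix $v$. The admissible $\sigma$ with $\langle v,\sigma\rangle=1$ are the vertices of an $n$-cube with at most one removed. As $n\ge2$, they span $\mathbb R^{n+1}$. The points $\sigma/\beta_\sigma$ therefore affinely span the hyperplane $\langle\cdot,v-\mathbf 1/n\rangle=1$, on which $P$ is injective. Hence the corresponding $p_\sigma$ affinely span $\mathbb R^n$. Varying $v$ alone, and then $\sigma$ alone, proves (∗).

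Suppose that a chain with $\dim H_2\le n$ has, for each $z\in Z$, a solution $(y_j(z))_j$ whose pair $(x,u)$ is within $\varepsilon$ of $z$. Define $\rho_j(z,z')$ as in (3), and put
$$\rho_*(z,z')=q(z-z'),\qquad\ell(\rho)=\sum_{z\in Z}\sum_{i=1}^{2n}\rho(z,z_i).$$
Then $\|\rho_1-\rho_*\|_\infty$ and $\ell(\rho_1)$ are $O(\varepsilon)$.

We claim that there are $\theta,c>0$, depending only on $Z$, such that $\|\rho_j-\rho_*\|_\infty\le\theta$ implies, for all $z,z'\in Z$,
$$y_j(z')-y_j(z)=\sum_{i=1}^{2n}\lambda_i\bigl(y_j(z_i)-y_j(z)\bigr)\quad\text{with }\sum_i|\lambda_i|\le c.\tag{10}$$
To see this, write $Y=(y_j,y_{j-1})$. By polarization, $\rho_j$ determines the $[\cdot,\cdot]$-products of the vectors $Y(z')-Y(z)$. For small $\theta$, the Gram matrix of the $2n$ vectors $Y(z_i)-Y(z)$ is close to that of the $z_i-z$, which is invertible by (∗). Since $\dim(H_2\times H_2)\le2n$, these vectors form a basis. The coordinates of $Y(z')-Y(z)$ in this basis are obtained from the inverse Gram matrix, so they are uniformly bounded. This proves the claim. We may assume $\theta<\|\rho_*\|_\infty$.

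Let $L$ be the square root of the symmetric part of the linear part of $D_j$. Let $\nu(z)\in N_{Q_j}(y_j(z))$ be the normal vector occurring in link $j$, and put $\psi(z,z')=\langle\nu(z),y_j(z)-y_j(z')\rangle\ge0$. Then
$$(\rho_j-\rho_{j+1})(z,z')=\|L(y_j(z)-y_j(z'))\|^2+\psi(z,z')+\psi(z',z).$$
Applying (10) to each term gives
$$\|\rho_j-\rho_{j+1}\|_\infty\le(c^2+2c)\,\ell(\rho_j-\rho_{j+1})$$
whenever $\|\rho_j-\rho_*\|_\infty\le\theta$. By (3), the right sides are nonnegative and sum to $(c^2+2c)\ell(\rho_1)=O(\varepsilon)$, whatever the length of the chain. For small $\varepsilon$, induction shows that every $\rho_j$ is within $\theta$ of $\rho_*$. This contradicts $\rho_{m+1}=0$. □

We now pass from systems to explicit schemes.

**Theorem 3.3** *For every $n\ge1$ and every firmly nonexpansive $S:\mathbb R^n\to\mathbb R^n$, the mapping $S\oplus I$ belongs to $\mathcal S_{n+2}$.*

*Proof* Take $N=n+2$ in Lemmas 2.3 and 2.4. Given $v_1,\dots,v_k\in\mathbb R^n$, form the chain (5) for the monotone family $x_l=Sv_l$, $u_l=v_l-Sv_l$. Let $(y^l_j)_j$ be a solution showing that $u_l\in R_kx_l$.

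The family $(y^l_{2k+1},y^l_{2k})_l$ is identically zero for the solutions with $w=0$ found in the proof of Theorem 3.1. So it is attainable in dimension $n+1$. Suppose that $(y^l_{2i+1},y^l_{2i})_l$ is attainable. By (7) and Lemma 2.4(c), so is $(y^l_{2i-1},y^l_{2i})_l$. By Lemma 2.4(a), so is $(y^l_{2i-1},y^l_{2i-2})_l$.

Descending to $i=1$, we find that $(y^l_1,y^l_0)_l$ is attainable. Here $y_1^l=(x_l,1)$, and the first $n$ coordinates of $y_0^l$ are $u_l$. By Lemma 2.4(b), $(x_l,u_l)_l$ is attainable in dimension $n$.

Given $\varepsilon>0$, choose $G\in\mathcal K_n$ and points $x_l'$ with $\|x_l'-x_l\|<\varepsilon$ and $\|Gx_l'-u_l\|<\varepsilon$. Since $J_G(x_l'+Gx_l')=x_l'$, we get $\|J_Gv_l-Sv_l\|<3\varepsilon$. By Lemma 2.3(b), $J_G\oplus I\in\mathcal S_{n+2}$. Let the $v_l$ run through a dense sequence and let $\varepsilon\to0$. All the mappings are nonexpansive, so they converge pointwise to $S\oplus I$. □

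**Theorem 3.4** *For every $n\ge2$ there is a $1$-inverse strongly monotone mapping $D:\mathbb R^n\to\mathbb R^n$ such that $I-\zeta D\notin\mathcal G_n$ for all $\zeta\in(0,2]$. In particular, the firmly nonexpansive mapping $I-D$ lies neither in $\mathcal G_n$ nor in $\mathcal S_n$.*

*Proof* We construct an inequality that holds throughout $\mathcal G_n$ and fails for the data $X,u,E$ of Lemma 2.5.

Let $V$ be the Euclidean space of vectors in $\mathbb R^X$ with coordinate sum zero, and let $\delta_x$ denote the coordinate vectors. A map $\Phi:X\to\mathbb R^n$ induces the linear map $v\mapsto\sum_xv_x\Phi_x$ on $V$, which we denote by the same letter. For a self-adjoint operator $\Gamma$ on $V$ put
$$\Gamma_{xy}=\langle\Gamma(\delta_x-\delta_y),\delta_x-\delta_y\rangle,\qquad\mu(\Gamma)=\sum_{\{x,y\}}\Gamma_{xy},\qquad\ell(\Gamma)=\sum_{\{x,y\}\in E}\Gamma_{xy}.$$
The entries $\Gamma_{xy}$ determine $\Gamma$, so $\|\Gamma\|=O(\mu(\Gamma))$ when they are all nonnegative. By (i) there is $c>0$ with $\ell(\Gamma)\ge2c\operatorname{tr}\Gamma$ for all positive semidefinite $\Gamma$.

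Let $\Phi_0$ and $U$ correspond to $x\mapsto x$ and $x\mapsto u_x$. Put $\Gamma_0=\Phi_0^*U+U^*\Phi_0$, and scale $u$ so that $\mu(\Gamma_0)=1$. For $\Phi$ of rank $n$, let $\Pi$ be the orthogonal projection onto $\operatorname{ran}\Phi^*$ and $\Pi^\perp=I-\Pi$. Write $\Pi_0$ for the projection belonging to $\Phi_0$.

By (iii), the map $(\Phi_0,U):V\to\mathbb R^{2n}$ is onto. Hence $\Gamma_0$ has rank $2n$ and the same kernel as this map, and $\Pi_0^\perp\Gamma_0=\Pi_0^\perp U^*\Phi_0$ is injective on $\operatorname{ran}\Pi_0$.

For a nonexpansive $T$ write $\Psi=T\circ\Phi$ and $\Gamma(T,\Phi)=\Phi^*\Phi-\Psi^*\Psi$. This operator has nonnegative entries, and
$$e^2:=-\operatorname{tr}(\Pi^\perp\Gamma(T,\Phi))=\operatorname{tr}(\Pi^\perp\Psi^*\Psi\Pi^\perp)\ge\|\Psi\Pi^\perp\|^2.$$
For $r>0$ define the linear functional
$$\Lambda_\Pi(\Gamma)=\ell(\Gamma)-c\operatorname{tr}(\Pi^\perp\Gamma)-r\bigl(r-\|\Pi-\Pi_0\|\bigr)\mu(\Gamma).$$
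Call a nonexpansive $T$ *$r$-tame* if $\Lambda_\Pi(\Gamma(T,\Phi))\ge0$ for all $\Phi$ of rank $n$. We show that, for small $r$, every member of $\mathcal G_n$ is $r$-tame.

*Step 1: configurations that violate the inequality.* Consider a sequence of pairs $(T,\Phi)$, with the index suppressed, and write $\Gamma=\Gamma(T,\Phi)$ and $\mu=\mu(\Gamma)$. Then
$$\mu>0,\quad\Pi\to\Pi_0,\quad\ell(\Gamma)+e^2=o(\mu)\qquad\Longrightarrow\qquad\Gamma/\mu\to\Gamma_0.\tag{11}$$
Indeed, $\Gamma/\mu$ is bounded, and any limit point $\bar\Gamma$ satisfies $\Pi_0^\perp\bar\Gamma\Pi_0^\perp=0$. So $\bar\Gamma=\Phi_0^*W+W^*\Phi_0$ for some $W$. Its entries vanish on $E$, so (ii) and the normalization give $\bar\Gamma=\Gamma_0$.

Suppose now that $r\to0$ and $\Lambda_\Pi(\Gamma)<0$. Then $\|\Pi-\Pi_0\|<r$ and $\ell(\Gamma)+ce^2<r^2\mu$, so (11) applies.

Let $G^+$ be the pseudoinverse of $G=\Phi^*\Phi$, and let $\kappa=\|G^+\|$. Take a unit vector $v$ with $Gv=v/\kappa$. There is a constant $c_0>0$ such that, eventually,
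$$c_0^2\mu^2\le\|\Pi^\perp\Gamma v\|^2=\|\Pi^\perp\Psi^*\Psi v\|^2\le e^2\|\Psi v\|^2\le e^2\bigl(1/\kappa+O(\mu)\bigr).$$
As $e^2=o(\mu)$, this forces
$$\kappa\mu\to0.\tag{12}$$

*Step 2: for small $r$, all generators are $r$-tame.* Otherwise Step 1 gives a sequence of generators with $\Gamma/\mu\to\Gamma_0$ and $\Pi\to\Pi_0$. For affine $T$ we have $\Pi^\perp\Gamma=0$, which is impossible.

So let $T=2\operatorname{prox}_f-I$. Put $g=(\Phi+\Psi)/2$ and $h=(\Phi-\Psi)/2$, so that $h_x\in\partial f(g_x)$. The numbers
$$\beta_{xy}=\mu^{-1}\bigl(f(g_y)-f(g_x)-\langle h_x,g_y-g_x\rangle\bigr)$$
are nonnegative, and $\beta_{xy}+\beta_{yx}=\Gamma_{xy}/(4\mu)$. Along a subsequence they converge, and their limits $\bar\beta_{xy}$ vanish on $E$. The operators $\Theta=h^*g/\mu$ satisfy
$$\langle\Theta(\delta_y-\delta_0),\delta_x-\delta_0\rangle=\beta_{x0}+\beta_{0y}-\beta_{xy}.\tag{13}$$
Hence they converge to some $\Theta_0$ of rank at most $n$, with $2(\Theta_0+\Theta_0^*)=\Gamma_0$.

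Since $\Gamma_0$ has rank $2n$, the ranges of $\Theta_0$ and $\Theta_0^*$ meet only in $0$. Thus $\Theta_0-\Theta_0^*$ has the same kernel as $\Gamma_0$. Through $(\Phi_0,U)$ it induces a nondegenerate skew form on $\mathbb R^{2n}$. By (13) this form is exact, with potential $F(y)=\bar\beta_{0y}-\bar\beta_{y0}$. This contradicts (iv).

*Step 3: limits, (O2) and (O3).* Tameness clearly passes to pointwise limits. For small $r$, the choice of $c$ makes $\Lambda_\Pi$ nonnegative on positive semidefinite operators. With $h=T_1\circ\Phi-T_2\circ\Phi$ and $g=(I-T)\circ A\Phi$, we have
$$\Gamma(aT_1+(1-a)T_2,\Phi)=a\Gamma(T_1,\Phi)+(1-a)\Gamma(T_2,\Phi)+a(1-a)h^*h,$$
$$\Gamma(I-\eta A^*(I-T)A,\Phi)=\eta\,\Gamma(T,A\Phi)+\eta\,g^*(I-\eta AA^*)g.$$
If $A$ is invertible, then $A\Phi$ and $\Phi$ have the same projection $\Pi$. So both operations preserve tameness; a singular $A$ is handled by taking limits.

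*Step 4: composition.* Suppose that, along a sequence $r\to0$, the mappings $T_1,T_2$ are $r$-tame but $\Gamma=\Gamma(T_2T_1,\Phi)$ satisfies $\Lambda_\Pi(\Gamma)<0$. Put
$$\Phi'=T_1\circ\Phi,\qquad\Gamma_1=\Gamma(T_1,\Phi),\qquad\Gamma_2=\Gamma(T_2,\Phi'),\qquad\mu_i=\mu(\Gamma_i).$$
Then $\Gamma=\Gamma_1+\Gamma_2$, and $\kappa\mu_i\to0$ by (12).

The range of $\Phi'^*\Phi'=G-\Gamma_1$ contains $(I-\Gamma_1G^+)\operatorname{ran}\Pi$. Eventually this subspace has dimension $n$, so it is the whole range. Hence $\Phi'$ has rank $n$, and its projection satisfies
$$\Pi'-\Pi=-\Pi^\perp\Gamma_1G^+-G^+\Gamma_1\Pi^\perp+O(\kappa^2\mu_1^2).$$
Therefore $\Lambda_\Pi(\Gamma)=\Lambda_\Pi(\Gamma_1)+\Lambda_{\Pi'}(\Gamma_2)+\Xi$, where
$$\Xi=2c\operatorname{tr}(\Pi^\perp\Gamma_1G^+\Gamma_2)+O\bigl((r+\kappa\mu_1)\kappa\mu_1\mu_2\bigr).\tag{14}$$

The first two summands are nonnegative and the total is negative. So $\Xi<0$, both $\mu_i$ are positive, and each of the two summands is at most
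$$|\Xi|=O(\kappa\mu_1\mu_2)=o(\min\{\mu_1,\mu_2\}).$$
Thus (11) applies to both factors, and $\Gamma_i/\mu_i\to\Gamma_0$ for $i=1,2$. With $v$ as in Step 1,
$$\operatorname{tr}(\Pi^\perp\Gamma_0G^+\Gamma_0)\ge\kappa\|\Pi^\perp\Gamma_0v\|^2,$$
and $\|\Pi^\perp\Gamma_0v\|$ stays bounded away from zero. Now (14) shows that $\Xi>0$ eventually, a contradiction.

*Step 5: conclusion.* By Steps 2–4, we can fix $r>0$ such that all members of $\mathcal G_n$ are $r$-tame. Let $B$ be a maximal monotone extension of $u$, and put $D=I-J_{tB}$ with $t>0$. This mapping is $1$-inverse strongly monotone, and $D(x+tu_x)=tu_x$. For $\Phi_x=x+tu_x$ we get
$$\Gamma(I-\zeta D,\Phi)=\zeta t\bigl(\Gamma_0+(2-\zeta)tU^*U\bigr).$$
As $t\downarrow0$, the quotient $\Lambda_\Pi(\Gamma)/(\zeta t)$ tends to $\Lambda_{\Pi_0}(\Gamma_0)=-r^2$, uniformly in $\zeta\in(0,2]$. So, for small $t$, none of the mappings $I-\zeta D$ is $r$-tame. □

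*Remark 1* For $n\ge2$, consider the least $N\geq n$ such that every firmly nonexpansive mapping of $\mathbb R^n$ is the restriction of a member of $\mathcal S_N$. By Theorems 3.3 and 3.4 it is $n+1$ or $n+2$, and the same holds with $\mathcal G_N$ in place of $\mathcal S_N$. We have not determined which value is correct.

##### 4 Application

We first state the consequences for a single variational inequality.

**Corollary 4.1** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $D:C\to\mathbb R^n$ be continuous and monotone. For $v\in\mathbb R^n$, let $Sv$ be the point $x\in C$ with $\langle Dx+x-v,y-x\rangle\ge0$ for all $y\in C$. Then $S\oplus I\in\mathcal S_{n+2}$. Moreover, for all $r,\varepsilon>0$ there is a chain (5) in $\mathbb R^{n+1}$, with at most $(1+2r/\varepsilon)^n$ half-spaces, whose resolvent is within $\varepsilon$ of $S$ on the ball $\|v\|\le r$.*

*Proof* We have $S=J_{D+N_C}$, so Theorem 3.3 applies. For the second statement, use (6) with the points $x_i+u_i$ forming a maximal $\varepsilon$-separated subset of the ball. □

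We next compare the SMSVIP with its minimization case. Assume that the six inverse strongly monotone operators of the SMSVIP are defined on the whole spaces, and that the step sizes are as in [17, Lemma 2.4]. Then the mapping $M$ in (1) is nonexpansive. No common solution is assumed.

**Corollary 4.2** *Let $H_1=\mathbb R^n$.*

(a) *For any $H_2$, we have $\frac12(I+M)\oplus I\in\mathcal S_{n+2}$.*

(b) *Let $H_2=\mathbb R^n$ and $n\ge2$. If all six operators are gradients of convex functions, then $M\in\mathcal G_n$. There are inverse strongly monotone operators for which $M\notin\mathcal G_n$.*

*Proof* Part (a) is Theorem 3.3. In the gradient case, $M$ is formed from projections and nonexpansive convex gradient steps by (O1)–(O3). For the last assertion take $C=Q=\mathbb R^n$, let $D_1$ be the mapping of Theorem 3.4, and let the other five operators be zero. Then $M=I-\zeta D_1$. □

So, for $n\geq 2$, split minimization steps do not generate the resolvents of all variational inequalities in their own space. With two more coordinates, half-space projections alone do.

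##### 5 Examples

*Example 5.1* Let $C=\operatorname{conv}\{x_1,\dots,x_k\}$ and $Dx=Kx+b$ with $K$ skew, as in a matrix game. Put $u_i=Dx_i$. All $\delta_{il}$ vanish, so (8) and (9) say that $x\in C$ and $u-Dx\in N_C(x)$. Hence $R_k=D+N_C$, and a finite chain represents the problem exactly.

*Example 5.2* Let $H=\mathbb R$, $B=I$, $k\geq 2$ and $x_i=u_i=(i-1)h$ with $h>0$. Then $\delta_{il}=(l-i)^2h^2$. The support condition in (9) holds if $s_l=1$ and $-h\le w\le0$. It also holds if $s_{l-1}+s_l=1$ and $w=-s_lh$.

So the graph of $R_k$ contains the staircase that runs from $(x_{l-1},x_{l-1})$ to $(x_l,x_{l-1})$ and then to $(x_l,x_l)$. At $v=x_{l-1}+x_l$ we obtain $|J_{R_k}v-J_Bv|=h/2$, while the right side of (6) equals $h$. The constant in (6) therefore cannot be lowered below $1/2$.

##### References

1. Andersen, E.D., Ye, Y.: On a homogeneous algorithm for the monotone complementarity problem. Math. Program. **84**, 375–399 (1999)
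2. Anderson, W.N., Duffin, R.J.: Series and parallel addition of matrices. J. Math. Anal. Appl. **26**, 576–594 (1969)
3. Asplund, E.: A monotone convergence theorem for sequences of nonlinear mappings. Proc. Sympos. Pure Math. **18**(1), 1–9 (1970)
4. Azagra, D., Le Gruyer, E., Mudarra, C.: Kirszbraun's theorem via an explicit formula. Canad. Math. Bull. **64**, 142–153 (2021)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
6. Borwein, J.M., Wiersma, H.: Asplund decomposition of monotone operators. SIAM J. Optim. **18**, 946–960 (2007)
7. Brehm, U.: Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$. J. Geom. **16**, 187–193 (1981)
8. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
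9. Chaffey, T., Sepulchre, R.: Monotone one-port circuits. IEEE Trans. Autom. Control **69**, 783–796 (2024)
10. Cheng, H., Tan, S.P., Zheng, Y.: On continuous expansions of configurations of points in Euclidean space. arXiv:1107.0140 (2011)
11. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
12. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
13. Goujon, A.: Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762 (2026)
14. Murari, D., Furuya, T., Schönlieb, C.-B.: Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560 (2026)
15. Oikhberg, T.: Products of orthogonal projections. Proc. Amer. Math. Soc. **127**, 3659–3669 (1999)
16. Rote, G., Santos, F., Streinu, I.: Expansive motions and the polytope of pointed pseudo-triangulations. In: Discrete and Computational Geometry: The Goodman–Pollack Festschrift, pp. 699–736. Springer (2003)
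17. Sripattanet, A., Kangtunyakarn, A.: A new subgradient extragradient method for solving the split modified system of variational inequality problems and fixed point problem. J. Inequal. Appl. **2022**, 51 (2022)
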